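# Uncertainty sampling on imbalanced isotropic Gaussian data: When being active balances the labels, and the most it can gain

Claude

*Autonomous unpublished manuscript*

## Abstract

With far fewer labels than dimensions, uncertainty sampling can lose to uniform sampling. Ţifrea, Clarysse and Yang showed this, but also observed that it wins on imbalanced data, and left that observation open. We determine how large the gain can be for a noiseless halfspace with a fixed minority mass and standard Gaussian covariates. Suppose that the budget $n_\ell\ll d$ and the pool size $n_u$ satisfy $2n_\ell\log n_u/d\to\tau$. We give an explicit lower bound on the angle between any estimate and the true direction. It holds for all adaptive strategies and is attained when the pool is superpolynomial in $d$. For such pools we also analyze fully sequential uncertainty sampling with the max-margin classifier and an unpenalized intercept. As $\tau$ grows, its labeled set becomes balanced, and its gain over uniform sampling tends to the largest gain that any strategy can achieve.

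**Keywords:** uncertainty sampling, class imbalance, lower bounds

## 1. Introduction

The class that a practitioner cares about is often the smaller one. A screening program, for example, may record thousands of measurements per patient, while few patients are ill and each confirmed diagnosis is expensive. Uncertainty sampling (Lewis and Gale, 1994) spends the labels on the points nearest to the current decision boundary, in the hope of finding more minority examples.

Ţifrea et al. (2022) prove that oracle and two-stage uncertainty sampling can be worse than uniform sampling on balanced, high-dimensional mixtures. Their two-stage comparison assumes $n_u<e^{\Theta(d/n_\ell)}$, and they ask for a strategy that beats uniform sampling. Their Appendix H.1 reports an exception: on imbalanced datasets, uncertainty sampling collects a more balanced labeled set and wins. This is surprising, since a classifier trained on $n_\ell\ll d$ labels may be almost orthogonal to the truth.

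We study the exception for isotropic Gaussian covariates and noiseless labels, measuring performance by the angle to the true direction.

- We bound the performance of every strategy when $n_\ell\ll d$ and $\log n_u=O(d/n_\ell)$. To first order, nothing can be gained if the classes are balanced or if $\log n_u=o(d/n_\ell)$.
- For superpolynomial pools, we show that the bound is exact for every limiting value of $n_\ell\log n_u/d$.
- For the same pools and every fixed imbalance, we show that max-margin uncertainty sampling with an intercept approaches both perfect balance and the bound as this ratio grows.

The last result treats retraining after every query on a single fixed pool. It does not assume that all labeled points are support vectors. Appendix A discusses earlier work.

## 2. Theoretical analysis of active learning for imbalanced data

**Data distribution.** The pool consists of $n_u$ independent points $x\sim\mathcal N(0,I_d)$. Labels are $y=\operatorname{sgn}(\langle\theta^\star,x\rangle-t)$, where $t\ge0$ is fixed and $\theta^\star$ is an independent uniform unit vector. The minority mass is $p=\Phi(-t)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. For $t=0$ this is the case $\mu=0$, $\sigma=1$ of the model of Ţifrea et al. (2022, 2023). The unlabeled data reveal nothing about $\theta^\star$.

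**Collecting the training set.** A *strategy* sees the whole pool and adaptively labels $n_\ell$ distinct points. It may know $t$, randomize and use unlimited computation. We write $\hat p$ for the fraction of positive labels it collects.

*Uncertainty sampling* first labels a seed of $o(n_\ell)$ points in index order, continuing if necessary until both labels occur. It then repeatedly solves
$$\min_{w,\beta}\ \|w\|^2\quad\text{subject to}\quad y_i(\langle w,x_i\rangle-\beta)\ge1\ \text{ for all labeled } i$$
and queries the unlabeled point closest to the resulting hyperplane. It outputs the final $w$.

**Performance measure.** The *efficiency* of an estimate $\hat\theta$ is
$$\operatorname{Eff}(\hat\theta)=\frac d{n_\ell}\cos^2\angle(\hat\theta,\theta^\star).$$
The angle determines the ROC curve of the score $\langle\hat\theta,x\rangle$. Its tangent is the parameter $\alpha$ of Ţifrea et al.

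**Main results.** We let $d\to\infty$ with
$$n_\ell\to\infty,\qquad n_\ell/d\to0,\qquad 2n_\ell\log n_u/d\to\tau\in(0,\infty).\tag{1}$$
The pool is *superpolynomial* if $\log n_u/\log d\to\infty$. Random $o(\cdot)$ terms are meant in probability. Define $J$ and $Q$ by
$$J(u)=\frac{\phi(u)^2}{\Phi(u)\Phi(-u)},\qquad Q'=J\big((t-\sqrt Q)_+\big),\quad Q(0)=0.$$

**Theorem 1** *Fix $p\in(0,1/2]$ and assume (1).*

1. *Every strategy and every estimate satisfy*
$$\operatorname{Eff}(\hat\theta)\le Q(\tau)/\tau+o(1),\qquad \hat p\le\Phi\big(\sqrt{Q(\tau)}-t\big)+o(1).$$
2. *If the pool is superpolynomial, some strategy and estimate have efficiency $Q(\tau)/\tau+o(1)$.*
3. *Uniform sampling with the max-margin classifier has efficiency $J(t)+o(1)$.*

**Theorem 2** *For every $p\in(0,1/2)$ there are $C,c>0$, depending only on $p$, with the following property. If (1) holds and the pool is superpolynomial, uncertainty sampling satisfies*
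$$|\hat p-\tfrac12|\le C\tau^{-c}+o(1),\qquad \operatorname{Eff}(w)\ge\tfrac2\pi-C\tau^{-c}-o(1).$$

In the three attainability statements the cosine is positive with probability tending to one.

The ratio $Q(\tau)/\tau$ is nondecreasing, from $J(t)$ at $\tau=0$ to $J(0)=2/\pi$ at infinity. Under (1), the factor by which being active can reduce the number of labels is therefore at most $2/(\pi J(t))$. By Theorem 2, uncertainty sampling approaches this factor.

| Minority mass $p$ | 0.5 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|
| Largest saving | 1 | 1.18 | 1.86 | 8.87 |

A smaller pool can be padded with unused points. Hence, if $\log n_u=o(d/n_\ell)$, every strategy has $\operatorname{Eff}\le J(t)+o(1)$ and $\hat p\le p+o(1)$. The pool size $e^{\Theta(d/n_\ell)}$, a technical condition in Ţifrea et al., is thus the scale at which rebalancing becomes possible in this model.

The intuition is as follows. An estimate with cosine $\rho$ can locate pool points whose true score is shifted by about $\rho\sqrt{2\log n_u}$. This is of order one under (1), although $\rho\to0$. A shift by $h$ yields information $J(t-h)$, which gives the equation for $Q$. The main difficulty in Theorem 1 is to rule out strategies that arrange larger shifts by planning ahead. In Theorem 2, a surplus of negative labels pushes the intercept outward, which moves later queries toward the minority class. We show that this feedback converges.

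## 3. Conclusions

In this model, the gain from active learning at low budgets is determined by the imbalance and the pool size. Ordinary uncertainty sampling obtains nearly the whole gain when the pool is superpolynomial and $\tau$ is large.

The results concern the estimated direction, whose cosine with the truth still vanishes. They do not assert a small test error. Anisotropic covariates, label noise and the exact curve of uncertainty sampling at finite $\tau$ are not covered.

## Appendix A. Related work

**Prior analyses of uncertainty sampling.** Ertekin et al. (2007) observed empirically that SVM active learning balances the labeled set. Ţifrea et al. (2022, 2023) analyze oracle and two-stage sampling for balanced classes. Cui and Lu (2026) obtain exact asymptotics for two stages when sample size and dimension are proportional. Cui, Mignacco and Mori (2026) study streams with gradient updates. We know of no earlier proof of balancing for a retrained max-margin classifier with $n_\ell\ll d$.

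**Lower bounds.** The closest result is by Diakonikolas, Kane and Ma (2024). In our model, for sufficiently large $t$, they show that error $p/2$ requires $\tilde\Omega(d/(p\log n_u))$ labels. The scale $d/\log n_u$ is therefore theirs. Their argument uses subsets whose Gram matrices are close to the identity and loses factors of $\log(1/p)$. Theorem 1 gives an exact curve for the angle at every fixed $p$, including budgets at which the Gram matrices are far from the identity.

**Techniques.** The function $J$ is the classical Fisher information of a thresholded Gaussian, and $2/\pi$ is also the limit of adaptive one-bit mean estimation (Kipnis and Duchi, 2022). Union bounds over subsets of the pool appear in Ţifrea et al. and in Diakonikolas et al. Lemma 6 is similar in spirit to branching arguments against non-greedy algorithms in random optimization (Huang and Sellke, 2022). Here the random labels supply the branching.

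## Appendix B. Proofs of the theorems

We fix notation, state the lemmas and deduce the theorems. The lemmas are proved in Appendix C.

### B.1 Preliminaries

Put $n=n_\ell$, $L=\log n_u$ and $\nu=d/(2L)$, so that $n/\nu\to\tau$. Rescale to $\xi=x/\sqrt d$ and $\theta=\sqrt d\,\theta^\star$. The letter $\zeta$ denotes a standard normal variable, and $\operatorname{clip}(u,a)$ is the projection of $u$ onto $[-a,a]$.

The function $J$ is even and Lipschitz, and
$$(\log J)''(u)=-\operatorname{Var}(\zeta\mid\zeta>u)-\operatorname{Var}(\zeta\mid\zeta<u)<0.$$
So $J$ decreases in $|u|$, and $J(u)\le2/\pi-cu^2$ on bounded sets.

**Lemma 3 (Pool)** *Fix $A,\varepsilon>0$. With probability tending to one, the following hold, where $G_S$ is the Gram matrix of a set $S$ of rescaled pool points.*

- *(a) For all $|S|\le A\nu$, $\|G_S-I\|\le C_A\sqrt{|S|/\nu}$ and $G_S\succeq c_AI$.*
- *(b) Uniformly over these sets, $\|G_S-I\|_F^2=o(\nu)$.*
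- *(c) For every $u$, at most $4\nu/\varepsilon^2$ points have $\langle u,\xi\rangle>(1+\varepsilon)\|u\|/\sqrt\nu$.*
- *(d) If the pool is superpolynomial, every slab of Gaussian mass at least $d^3/n_u$ contains more than $n$ points.*

For superpolynomial pools we also use the following elementary fact, with a suitable $o(1)$:
$$\text{every unit interval within }\pm(1-o(1))\sqrt{2L}\text{ has standard normal mass at least }d^3/n_u.\tag{2}$$

**Reduction to a Gaussian prior.** Condition on a pool as in Lemma 3 and on the strategy's randomness. Let $\xi_1,\dots,\xi_n$ be the queries, $e_1,\dots,e_n$ their Gram–Schmidt basis, and $\Pi_i$ the projection onto the span of the first $i$. Put
$$l_i=\langle\xi_i,e_i\rangle,\qquad\omega_i=\|\Pi_{i-1}\xi_i\|,\qquad\zeta_i=\langle\theta,e_i\rangle.$$
Part (a) gives $c\le l_i\le C$ and $\omega_i^2\le C\sum_{j<i}\langle\xi_i,\xi_j\rangle^2$. With (b),
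$$\sum_i\big(\omega_i^2+(l_i-1)^2\big)=o(n).\tag{3}$$

Each $e_i$ is determined by $\zeta_1,\dots,\zeta_{i-1}$. Hence $(\zeta_i)_{i\le n}$ has the law of the first $n$ coordinates of $\theta$. This law is within $2(n+3)/(d-n-3)$ of $\mathcal N(0,I_n)$ in total variation (Diaconis and Freedman, 1987). The transcript is a function of the $\zeta_i$, and the part of a unit estimate outside the span contributes $O_P(1)$ to its inner product with $\theta$. We may therefore take $\theta\sim\mathcal N(0,I_d)$.

Let $\mathcal F_i$ be generated by the first $i$ labels, and put
$$m_i=\mathbb E[\theta\mid\mathcal F_i],\qquad h_i=\langle m_{i-1},\xi_i\rangle.$$
The posterior is a standard Gaussian restricted to a convex set, so it is 1-strongly log-concave. It satisfies $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2$ (Brascamp and Lieb, 1976), and its centered unit linear functionals are 1-subgaussian.

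**The max-margin classifier.** On $k$ points with Gram matrix $G$, the solution is $w=\sum a_i\xi_i$. The vector $a$ maximizes $y^\top a-\frac12a^\top Ga$ subject to $y_ia_i\ge0$ and $\sum a_i=0$. Moreover $\|w\|^2=\sum|a_i|$. Comparison with the interpolating solution gives $\|w\|,\|a\|\le C\sqrt k$.

For $G=I$ the maximizer is $a^0=y-\bar y\mathbf 1$, where $\bar y$ is the mean label. Suppose that each class has a fixed positive share and $\|G-I\|$ is small. Then
$$\|a-a^0\|\le C\|G-I\|\sqrt k,\qquad|\beta+\bar y|\le C\|G-I\|.\tag{4}$$
Indeed, adding the two optimality conditions gives $\langle Ga-a^0,a-a^0\rangle\le0$, and hence the first bound. Thus $a_i\ne0$ for at least half of the indices. On these, $\beta+\bar y=(Ga-a^0)_i$, which gives the second.

### B.2 Lemma statements

The first three lemmas hold for every strategy.

**Lemma 4 (Posterior mean)** *We have $m_i-m_{i-1}=g_i\xi_i+R_i$, where $g_i$ and $R_i$ are martingale differences with $\mathbb E[g_i^4\mid\mathcal F_{i-1}]\le C$ and $\sum_i\mathbb E\|R_i\|^2=o(n)$. Uniformly in $k\le n$,*
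$$\|m_k\|^2=\sum_{i\le k}J(h_i-t)+o(n),$$
$$\sum_{i\le k}(y_i,\ \zeta_i,\ y_i\zeta_i)=\sum_{i\le k}\big(2\Phi(h_i-t)-1,\ 0,\ 2\phi(h_i-t)\big)+o(n).$$

The next lemma says that once a point is on a short list, its score barely moves, except when the point itself is queried.

**Lemma 5 (Frozen scores)** *Let $\mathcal L_0\subseteq\dots\subseteq\mathcal L_n$ be adapted sets of pool points of size $O(n)$. Then*
$$\sum_{\xi}\max_{k\le n}\Big(\sum_{j\le k}\mathbf 1\{\xi\in\mathcal L_{j-1},\ \xi\ne\xi_j\}\,\langle m_j-m_{j-1},\xi\rangle\Big)^2=o(n).$$
*In particular, taking the queries themselves as the list,*
$$\sum_i\max_{k\ge i}\langle m_k-m_i,\xi_i\rangle^2=o(n).\tag{5}$$

**Lemma 6 (Planning does not help)**
$$\sum_i\Big(h_i-\max_{k<i}\|m_k\|/\sqrt\nu\Big)_+=o(n).$$

The last two lemmas assume the setting of Theorem 2. Let $(w_k,\beta_k)$ be the classifier after $k$ labels. Set $\kappa_i=0$ for seed points, and otherwise
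$$\kappa_i=\operatorname{clip}\Big(\frac{\beta_{i-1}}{\|w_{i-1}\|},\frac1{\sqrt\nu}\Big)\frac{w_{i-1}}{\|w_{i-1}\|}.$$

**Lemma 7 (Geometry of the queries)** *The matrix with rows $\chi_i=\xi_i-e_i-\kappa_i$ has operator norm $o(1)$.*

**Lemma 8 (Limit dynamics)** *For $k=\min(\lfloor r\nu\rfloor,n)$, consider the functions of $r$*
$$W=\|w_k\|^2/\nu,\qquad M=\langle w_k,\theta\rangle/\nu,\qquad\beta=\beta_k,\qquad q=\|m_k\|^2/\nu.$$
*There are events of probability tending to one such that every sequence of outcomes in them has a subsequence along which these functions converge locally uniformly on $(0,\tau]$. The limits are locally Lipschitz, with $W>0$. For a limit, define*
$$\lambda=M/W,\qquad s=\operatorname{clip}(\beta,\sqrt W),\qquad f=s-\beta,\qquad h=s\lambda,$$
$$y=\operatorname{sgn}(\zeta+h-t),\qquad\psi=y(1-yf)_+,\qquad D=\mathbb E\psi.$$

- *(a) We have $\beta(0+)=1-2p$, $\lambda\ge0$ and $\lambda^2W\le q=\int_0^rJ(h-t)$. Also $\hat p\to\tau^{-1}\int_0^\tau\Phi(h-t)$.*
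- *(b) Almost everywhere, $W'=\mathbb E\psi^2$ and $M'=\mathbb E[\psi\zeta]+\Gamma$, where*
$$-D\beta'\ge D^2/r,\qquad\Gamma^2\le(q-\lambda^2W)(-D\beta').$$
*On each compact subset of $(0,\tau]$, $|\beta'|\le C|D|$ for some $C$.*
- *(c) If $h\ge0$ throughout, then $\lambda\ge\lambda_0:=\frac12\mathbb E(\zeta-t)_+$.*

### B.3 Proof of Theorem 1

**All strategies.** The function $F(u)=J((t-\sqrt u)_+)$ is positive and nondecreasing, and
$$J(h-t)\le F(u)+C(h-\sqrt u)_+.$$
Let $q_d(r)=\nu^{-1}\sum_{i\le\min(r\nu,n)}J(h_i-t)$. Lemmas 4 and 6 give, uniformly in $r\le\tau$,
$$q_d(r)\le\int_0^rF(q_d)+o(1).$$
The right side, call it $z(r)$, satisfies $z'\le F(z)$ and $z(0)=o(1)$. Since $\int_0^{Q(r)}du/F(u)=r$, we get $q_d\le Q+o(1)$.

Every unit estimate has $\langle\hat\theta,\theta\rangle=\langle\hat\theta,m_n\rangle+O_P(1)$, which proves the efficiency bound. The bound on $\hat p=n^{-1}\sum\Phi(h_i-t)+o(1)$ follows from Lemma 6.

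**An optimal strategy.** Query the point whose score $\langle m_{i-1},\xi\rangle$ is closest to $t$, and output $m_n$. By Lemma 3(d) and (2),
$$|h_i-t|\le\big(t-\|m_{i-1}\|/\sqrt\nu\big)_++o(1).$$
The integral inequality is now reversed, so $q_d\ge Q-o(1)$.

**Uniform sampling.** Here $\|G-I\|=o(1)$. By (4) and the law of large numbers, $\langle w,\theta\rangle/n\to2\phi(t)$ and $\|w\|^2/n\to4p(1-p)$. The efficiency tends to $J(t)$. ∎

### B.4 Proof of Theorem 2

It suffices to prove both bounds for every limit in Lemma 8. The limiting efficiency is $\lambda^2W/\tau$, evaluated at $r=\tau$. In this proof $C$ and $c$ depend only on $p$. Put $\eta=h-t$ and $\bar y=\mathbb Ey=2\Phi(\eta)-1$.

**Step 1: The boundary comes within reach of the pool.** By Lemma 8(b), $\beta'$ has the sign of $-D$ and vanishes when $D=0$.

At a zero of $\beta$ we would have $D=2p-1<0$, so $\beta$ would increase nearby. As $\beta(0+)>0$, it stays positive. Hence $f\le0$, $h\ge0$ and $\lambda\ge\lambda_0$.

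Where $f<-1$, we have $D>0$, so $f=\sqrt W-\beta$ increases. As $f(0+)>-1$, we have $f\ge-1$ throughout. Therefore
$$\psi=y-f,\qquad D=\bar y-f,\qquad W'=1-2f\bar y+f^2\ge4p(1-p).$$
For the last inequality, use $W'\ge1$ if $\bar y\ge0$, and $W'\ge1-\bar y^2$ if $2p-1\le\bar y<0$.

Let $\beta_1=1+t/\lambda_0$. If $\beta>\beta_1$, then $s\ge t/\lambda_0$, so $h\ge t$, $D\ge0$ and $\beta'\le0$. Thus $\beta\le\beta_1$ throughout. For $r\ge r_1:=\beta_1^2/(4p(1-p))$ it follows that
$$f=0,\qquad W'=1,\qquad h=\beta\lambda.$$
We work on this range from now on. Put $\lambda_*=\sqrt{2/\pi}=2\phi(0)$. We have $|W-r|\le C$ and $\lambda^2W\le q\le\lambda_*^2W+C$. So $\lambda$ and $\eta$ are bounded, and $\bar y$ is comparable to $\eta$.

**Step 2: The balanced state attracts a neighborhood.** Use the time $\sigma=\log W$, with dots for derivatives, and put $\mathcal E=-\bar y\dot\beta$. Lemma 8(b) becomes
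$$\dot\lambda=2\phi(\eta)-\lambda+\Gamma,\qquad\mathcal E\ge c\eta^2,\qquad\Gamma^2\le(q/W-\lambda^2)\,\mathcal E.$$
Let $\rho=\lambda_*-\lambda+C_1/W$. Since $\lambda_*^2-\lambda^2\le2\lambda_*(\lambda_*-\lambda)$, a large enough $C_1$ gives
$$0\le q/W-\lambda^2\le2\lambda_*(\rho-1/W).$$
Thus $1/W\le\rho\le C$, $|\lambda-\lambda_*|\le C\rho$ and $\Gamma^2\le2\rho\mathcal E$. Using $0\le\lambda_*-2\phi(\eta)\le C\eta^2$, we obtain
$$\dot\rho=-\rho+\lambda_*-2\phi(\eta)-\Gamma\le-\rho/2+C\mathcal E,\qquad|\dot\lambda|\le C(\rho+\mathcal E).\tag{6}$$

Let $Y=\int_0^\eta(2\Phi(u)-1)\,du$, which is comparable to $\eta^2$. Then
$$\dot Y=\bar y(\lambda\dot\beta+\beta\dot\lambda)\le-\lambda_0\mathcal E+C|\eta|(\rho+\mathcal E).$$
Set $V=Y+c_1\rho$ with $c_1$ small. Combining this with (6), there is $v_0>0$, depending only on $p$, such that $\dot V\le-cV$ whenever $V\le v_0$.

**Step 3: There are no oscillations.** We claim that
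$$\int\mathcal E\,d\sigma\le2\beta_1\quad\text{over any interval on which }\lambda<\lambda_*.\tag{7}$$
Near a zero of $\eta$ in such an interval, $\dot\beta$ and $\Gamma$ are both $O(|\eta|)$, by the local bound in Lemma 8(b). Hence, almost everywhere nearby,
$$\dot\eta=\beta(\lambda_*-\lambda)+O(|\eta|)>0.$$
Every zero is an upward crossing, so there is at most one. On each side of it $\beta$ is monotone. As $\mathcal E\le|\dot\beta|$, the claim follows.

**Step 4: The neighborhood is reached in bounded time.** Let $T$ be a large constant. We may assume $\log W(\tau)\ge2T$, since otherwise $\tau$ is bounded and the theorem is trivial.

Suppose first that $\lambda<\lambda_*$ on $[T,2T]$. By (6) and (7), the integrals of $\eta^2$ and $\rho$ over this interval are at most $C$. So $V\le C/T$ somewhere in it.

Otherwise $\lambda(\sigma_2)\ge\lambda_*$ for some $\sigma_2\in[T,2T]$. The function $\lambda_*^2W-q$ is at least $-C$ at $r_1$ and at most $0$ at $\sigma_2$. Its derivative in $r$ is $2/\pi-J(\eta)\ge c\eta^2$. Therefore $\int^{\sigma_2}\eta^2e^\sigma d\sigma\le C$, and some $\sigma_3\in[\sigma_2-e^{-T/2},\sigma_2]$ has $\eta^2\le Ce^{-T/2}$.

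From $\sigma_3$ until the first time at which $\lambda\ge\lambda_*$, (7) applies and $|\dot\lambda|\le C(1+\sqrt{\mathcal E})$. Cauchy–Schwarz gives $\lambda(\sigma_3)\ge\lambda_*-Ce^{-T/4}$. Hence $V(\sigma_3)\le Ce^{-T/4}$.

In both cases $V<v_0$ at some time before $2T$, once $T$ is large in terms of $p$. Step 2 then gives $|\eta|+|\lambda-\lambda_*|\le Cr^{-c}$, where we may take $c<1$. Substituting into Lemma 8(a) and into $\lambda^2W/\tau$ proves the theorem. ∎

## Appendix C. Proofs of the lemmas

### C.1 Proof of Lemma 3

For a fixed set of $k$ points, the singular values of the rescaled data matrix lie in $1\pm(\sqrt k+z)/\sqrt d$ with probability at least $1-2e^{-z^2/2}$ (Vershynin, 2010, Corollary 5.35).

**(a)** Take $z=2\sqrt{kL}$ and a union bound over $k$ and the at most $e^{kL}$ sets. This gives the first bound. For a fixed unit vector $a$,
$$\mathbb P\Big(\Big\|\sum a_j\xi_j\Big\|\le2\delta\Big)\le(2\sqrt e\,\delta)^d.$$
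A union bound over the sets and over a $\delta/C$-net costs $e^{Ad/2}(3C/\delta)^k$, with $k=o(d)$. For small $\delta$ this gives $G_S\succeq\delta^2I$.

**(b)** Consider the Frobenius distance from the data matrix to the matrices with orthonormal columns. It is $d^{-1/2}$-Lipschitz in the Gaussian entries. Its mean is at most $(\mathbb E\|G_S-I\|_F^2)^{1/2}\le(k+1)/\sqrt d$. By Gaussian concentration and the same union bound, it is $O(\nu/\sqrt d+1)=o(\sqrt\nu)$ for all $S$. By (a), $\|G_S-I\|_F$ is at most a constant multiple of it.

**(c)** Take $k=\lceil4\nu/\varepsilon^2\rceil$ and $z^2=2k(L+1)$. Every $k$-set then has largest singular value at most $1+(1+o(1))\sqrt{k/\nu}$. This is less than $(1+\varepsilon)\sqrt{k/\nu}$, so no $k$ points satisfy the inequality in (c).

**(d)** We use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993). For a class with growth function $\mathcal G$, the probability that some set of mass at least $b$ holds fewer than $n_ub/2$ points is at most $4\mathcal G(2n_u)e^{-n_ub/16}$. For slabs, $\log\mathcal G(2n_u)=O(dL)=o(d^3)$. ∎

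### C.2 Proof of Lemma 4

Write $m_i-m_{i-1}=\gamma_ie_i+\tilde R_i$, where $\gamma_i=\mathbb E[\zeta_i\mid\mathcal F_i]$ and $\tilde R_i=\Pi_{i-1}m_i-m_{i-1}$. Both are martingale differences.

Condition on $\mathcal F_{i-1}$. Then $\zeta_i$ is standard normal and independent of $\Pi_{i-1}\theta$. The variable $H_i=\langle\Pi_{i-1}\theta,\xi_i\rangle$ has mean $h_i$ and variance at most $\omega_i^2$. With $Z=(H_i-t)/l_i$, the label is positive with probability $P=\mathbb E\Phi(Z)$, and
$$\mathbb E\gamma_i^2=\frac{(\mathbb E\phi(Z))^2}{P(1-P)},\qquad\mathbb E\|\tilde R_i\|^2=\frac{\|\operatorname{Cov}(\Pi_{i-1}\theta,\Phi(Z))\|^2}{P(1-P)}.$$
Two applications of the Poincaré inequality bound the last numerator by
$$\operatorname{Var}\Phi(Z)\le(\omega_i/l_i)^2\,\mathbb E\phi(Z)^2.$$
Since $\phi^2\le\Phi(1-\Phi)$, Jensen's inequality gives $\mathbb E\|\tilde R_i\|^2\le C\omega_i^2$. Also $\mathbb E\gamma_i^4\le3$. By (3), the first assertion holds with $g_i=\gamma_i/l_i$ and $R_i=\tilde R_i-g_i\Pi_{i-1}\xi_i$.

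Doob's inequality now gives, uniformly in $k$,
$$\|m_k\|^2=\sum_{i\le k}\mathbb E[\gamma_i^2\mid\mathcal F_{i-1}]+o(n).$$
The map $(a,P)\mapsto a^2/(P(1-P))$, extended by zero at $P\in\{0,1\}$, is continuous on the compact convex set $\{0\le a\le\phi(\Phi^{-1}(P))\}$. The pair $(\mathbb E\phi(Z),\mathbb E\Phi(Z))$ lies in this set, within $C(\omega_i+|l_i-1|)$ of $(\phi(h_i-t),\Phi(h_i-t))$. With (3), this proves the formula for $\|m_k\|^2$.

Finally, given $\zeta_1,\dots,\zeta_{i-1}$, the vector $(y_i,\zeta_i,y_i\zeta_i)$ has mean $(2\Phi(Z)-1,0,2\phi(Z))$. Doob's inequality and (3) give the last formula. ∎

### C.3 Proof of Lemma 5

For each pool point, the inner sum is a martingale. By Doob's inequality, the expectation of the whole expression is at most
$$4\sum_j\mathbb E\sum_{\xi\in\mathcal L_{j-1}\setminus\{\xi_j\}}\langle g_j\xi_j+R_j,\xi\rangle^2\le C\,\mathbb E\|G_S-I\|_F^2+C\sum_j\mathbb E\|R_j\|^2,$$
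where $S$ consists of $\mathcal L_n$ and all queries. This is $o(n)$ by Lemmas 3 and 4. ∎

### C.4 Proof of Lemma 6

Split the run into $1/\varepsilon$ nearly equal blocks $B_j=(k_{j-1},k_j]$. With probability tending to one, $\|g_{B_j}\|^2\le C\varepsilon n$ for all $j$. Constants $C$ do not depend on $\varepsilon$, although the $o(\cdot)$ terms may.

**Movement within a block.** For $i\in B=(k,k']$,
$$h_i-\langle m_k,\xi_i\rangle=\sum_{u\in B\setminus\{i\}}g_u\langle\xi_u,\xi_i\rangle+\Big\langle\sum_{u\in B}R_u,\xi_i\Big\rangle-\langle R_i,\xi_i\rangle-\langle m_{k'}-m_i,\xi_i\rangle.$$
As a vector indexed by $B$, the first term has norm at most $2\|G_B-I\|\,\|g_B\|\le C\varepsilon\sqrt n$. The others have norm $o(\sqrt n)$, by Lemma 4 and (5). Replacing each $h_i$ by the score of $\xi_i$ at the start of its block therefore costs $C\sqrt\varepsilon\,n+o(n)$ in total.

**Scores at the start of a block.** At each time $k_j$, add to a list all pool points with
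$$\langle m_{k_j},\xi\rangle>(1+\varepsilon)\|m_{k_j}\|/\sqrt\nu.$$
The list is empty at time zero and has size $O(n)$ by Lemma 3(c). A query that is unlisted at the start of its block satisfies the reverse inequality at that time.

Among the other queries, let $S_j$ contain those first listed at time $k_j$. They satisfied the reverse inequality at time $k_{j-1}$. By Lemma 5, their scores move by $o(n)$ in total between $k_j$ and the starts of their own blocks. It remains to bound their movement during $B_j$. Since $S_j$ and $B_j$ are disjoint, Lemma 3(a) gives
$$\sum_{i\in S_j}|\langle m_{k_j}-m_{k_{j-1}},\xi_i\rangle|\le\sqrt{|S_j|}\,\|G_{B_j\cup S_j}-I\|\,\|g_{B_j}\|+o(n)\le C\sqrt\varepsilon\,(|S_j|+\varepsilon n)+o(n).$$

Sum over $j$ and use $\max_k\|m_k\|\le C\sqrt\nu$. The expression in the lemma is at most $C\sqrt\varepsilon\,n+o(n)$, and $\varepsilon$ is arbitrary. ∎

### C.5 Proof of Lemma 7

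Here we fix $\theta$ and use the randomness of the pool. Let $\mathcal S_i$ be the slab of Gaussian mass $d^3/n_u$ centered on the hyperplane used at step $i$. On the event of Lemma 3(d), each query after the seed lies in its slab.

Let $\tilde{\mathbb P}$ be the law of the process that instead draws each such query afresh, from the Gaussian conditioned on $\mathcal S_i$. Sum over the at most $n_u$ possible indices at each step after the seed. For every event $\mathcal A$ concerning the queries, this gives
$$\mathbb P(\mathcal A)\le o(1)+d^{3n}\,\tilde{\mathbb P}(\mathcal A).$$
The pool is superpolynomial, so $d^{3n}=e^{o(d)}$. It therefore suffices to show that, for each $\delta>0$, the norm exceeds $3\delta$ with $\tilde{\mathbb P}$-probability at most $e^{-c_\delta d}$. We split $\chi_i$ into three parts, written in the basis $(e_j)$.

**Along $e_i$.** The entry is $l_i-1$, and $dl_i^2$ is chi-squared with $d-i+1$ degrees of freedom. Hence $\max_i|l_i-1|\le\delta$ with the required probability.

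**In the earlier span, orthogonal to $w_{i-1}$.** For seed points this part includes the whole earlier span. It is conditionally a centered Gaussian with covariance at most $I/d$. So each bilinear form of the matrix in fixed unit vectors is subgaussian with variance parameter $1/d$. By a net argument, the norm exceeds $\delta$ with probability at most $81^ne^{-\delta^2d/8}$.

**Along $w_{i-1}$.** Let $u_i=\langle x_i,w_{i-1}\rangle/\|w_{i-1}\|$, and let $b_i$ be the position of the hyperplane on this axis. By (2), the slab has half-width at most $(|b_i|-\sqrt{2L})_++o(\sqrt L)$. Thus
$$|u_i-\operatorname{clip}(b_i,\sqrt{2L})|\le o(\sqrt L)+X_i,\qquad X_i=(|u_i|-\sqrt{2L})_+.$$
The slab has mass at least $e^{-L}$, so conditionally $\tilde{\mathbb P}(X_i>z)\le e^{-z^2/2}$ and $\tilde{\mathbb E}e^{X_i^2/4}\le2$. This part has squared Frobenius norm at most $o(1)+2\sum X_i^2/d$. That exceeds $\delta^2$ with probability at most $2^ne^{-\delta^2d/16}$. ∎

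### C.6 Proof of Lemma 8

By posterior concentration and a union bound, uniformly in $k\le k'$,
$$\langle u,\theta-m_{k'}\rangle=o(\nu)\quad\text{for }u\in\{w_k,\ \Pi_kw_{k'}\}.\tag{8}$$
Also $\|\Pi_k\theta\|^2=k+o(\nu)$. Lemma 7 and the estimate $\sum(H_i-h_i)^2=o(\nu)$ give
$$\sum_i\big(h_i-\langle\theta,\kappa_i\rangle\big)^2=o(\nu).\tag{9}$$
Choose events on which these estimates, (5), and those of Lemmas 3, 4 and 7 hold with deterministic rates. The rest of the proof is deterministic.

**Initial condition.** We have $|\langle\theta,\kappa_i\rangle|\le\sqrt{i/\nu}+o(1)$. By (9) and Lemma 4, the positive share at time $r$ is bounded away from $0$ and $1$, and equals $p+O(\sqrt r)+o(1)$. Lemma 3(a) and (4) give $\beta=1-2p+O(\sqrt r)+o(1)$ for small $r$.

From now on $r$ lies in a compact subset of $(0,\tau]$, on which constants may depend. Write $(w,\beta,a)$ for the solution at time $k\approx r\nu$. The two class means have norm $O(\nu^{-1/2})$ and their scores differ by at least $2$. So $\|w\|$ is of order $\sqrt\nu$.

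**Compactness.** Let $B$ consist of the next $\varepsilon\nu$ queries, and let $(w^+,\beta^+,a^+)$ be the solution at its end. Put
$$\Delta=\Pi_kw^+-w,\qquad\delta=\beta^+-\beta.$$
We fix a small $\varepsilon$ and absorb terms that vanish as $d\to\infty$ into the error bounds.

For $i\le k$, the score of $\xi_i$ changes by $z_i=\langle\Delta,\xi_i\rangle-\delta$. Complementary slackness gives
$$a_iz_i\ge0,\qquad a_i^+z_i\le0.\tag{10}$$
Sum the first inequality over each class separately. Each class has dual weight $\|w\|^2/2$, and $\|a\|\le C\sqrt\nu$. Hence
$$|\delta|\le C\|\Delta\|/\sqrt\nu.\tag{11}$$
Averaging the active constraints of one class with the same weights gives $|\beta|\le C$.

By Lemma 7, the residuals $y_i-\langle w,\xi_i\rangle+\beta$ on $B$ have squared norm at most $C\varepsilon\nu$. By Lemma 3(a), they can be fitted by a vector of squared norm at most $C\varepsilon\nu$ that is orthogonal to $\xi_1,\dots,\xi_k$. Adding this vector to $w$ gives a feasible point. As (10) implies $\langle w,\Delta\rangle\ge0$,
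$$\|w^+-w\|^2\le\|w^+\|^2-\|w\|^2\le C\varepsilon\nu.$$
So $W$, $M$ and $\beta$ change by $O(\sqrt\varepsilon)$ over the block, and Arzelà–Ascoli gives convergent subsequences. Since $\langle\theta,\kappa_i\rangle$ converges to $h$, part (a) follows from Lemma 4, (8) and (9). For the sign of $\lambda$, note that $\langle w,\theta\rangle=\sum a_i(\langle\theta,\xi_i\rangle-t)\ge0$.

**The new dual variables.** Put $\kappa=sw/\|w\|^2$. On $B$ we have $\|\kappa_i-\kappa\|\le C\sqrt{\varepsilon/\nu}$. Hence the rows $\xi_i-e_i-\kappa$, $i\in B$, form a matrix of norm at most $C\varepsilon$.

Let $w_B^+$ be the coordinates of $w^+$ along $(e_i)_{i\in B}$, and put $\Sigma=\sum_Ba_i^+$. Expanding $w^+=\sum a_i^+\xi_i$ gives $\|a_B^+\|\le C\sqrt{\varepsilon\nu}$ and
$$\Pi_kw^+=\sum_{i\le k}a_i^+\xi_i+\Sigma\kappa+U,\qquad\|U\|+\|w_B^+-a_B^+\|\le C\varepsilon^{3/2}\sqrt\nu.\tag{12}$$
The new score of $\xi_i$, $i\in B$, is therefore $a_i^++f+\epsilon_i$, with $\|\epsilon\|\le C\varepsilon\sqrt\nu$. Complementary slackness reads $y_ia_i^+=(1-y_if-y_i\epsilon_i)_+$. So $a_B^+$ is within $C\varepsilon\sqrt\nu$ of the vector $(y_i(1-y_if)_+)_{i\in B}$. Lemma 4 now gives
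$$\Big(\Sigma,\ \|w_B^+\|^2,\ \sum_Bw_i^+\zeta_i\Big)=\varepsilon\nu\,\big(D,\ \mathbb E\psi^2,\ \mathbb E[\psi\zeta]\big)+O(\varepsilon^{3/2}\nu).\tag{13}$$

**The response of the old coordinates.** Sum the second inequality in (10), using (12) and $\sum_{i\le k}a_i^+=-\Sigma$:
$$\|\Delta\|^2+\Big(1-\frac{s\Sigma}{\|w\|^2}\Big)\langle w,\Delta\rangle\le-\Sigma\delta+\langle U,\Delta\rangle.$$
The bracket is $1+O(\varepsilon)$ and $\langle w,\Delta\rangle\ge0$. With (11) and (13), we get
$$\frac{\|\Delta\|}{\sqrt\nu}+|\delta|\le C(\varepsilon|D|+\varepsilon^{3/2}),\qquad\langle w,\Delta\rangle=O(\varepsilon^2\nu),\qquad\frac{\|\Delta\|^2}{\nu}\le-\varepsilon D\delta+O(\varepsilon^{5/2}).\tag{14}$$

For a lower bound on $\|\Delta\|$, let $v$ be the vector in the span of the queries with $\langle v,\xi_i\rangle=1$ for all $i\le n$. It has norm $O(\sqrt\nu)$. Dual variables sum to zero, so $v$ is orthogonal to every $w_j$ and hence to every $\kappa_i$. Thus $\langle v,e_i\rangle=1-\langle v,\chi_i\rangle$, and Lemma 7 gives $\|\Pi_kv\|^2=r\nu+o(\nu)$. By (12), $\langle\Pi_kv,\Delta\rangle=-\Sigma+\langle v,U\rangle$. Therefore
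$$\|\Delta\|^2/\nu\ge\varepsilon^2D^2/r-O(\varepsilon^{5/2}).\tag{15}$$

Finally, let $k'$ be the end of the block. By (8), $\|m_{k'}-\lambda w\|^2=\nu(q-\lambda^2W+O(\varepsilon))$. Hence (8) and (14) give
$$|\langle\Delta,\theta\rangle|\le\|\Delta\|\sqrt{\nu\big(q-\lambda^2W+O(\varepsilon)\big)}+O(\varepsilon^2\nu).\tag{16}$$

Over the block, $\nu W$ increases by $\|w_B^+\|^2+2\langle w,\Delta\rangle+\|\Delta\|^2$, and $\nu M$ changes by $\sum_Bw_i^+\zeta_i+\langle\Delta,\theta\rangle$. By (13)–(16), the limits have increments $O(\varepsilon)$, so they are locally Lipschitz. Letting $\varepsilon\to0$ at a point of differentiability proves (b).

**The lower bound on $\lambda$.** We have
$$\langle w,m_k\rangle=\sum_{i\le k}a_i\big(\langle m_k,\xi_i\rangle-t\big).$$
Every term is nonnegative, since the posterior mean is consistent with the labels. If $y_i=1$, Jensen's inequality gives
$$\langle m_i,\xi_i\rangle-t\ge\mathbb E\big[(\langle\theta,\xi_i\rangle-t)_+\mid\mathcal F_{i-1}\big]\ge2\lambda_0-(h_i)_--|l_i-1|.$$
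When $h\ge0$, the subtracted terms have Euclidean norm $o(\sqrt\nu)$, by (3) and (9). By (5), so do the errors from replacing $m_i$ with $m_k$. The positive points have total dual weight $\|w\|^2/2$, and $\|a\|\le C\sqrt\nu$. Hence $\langle w,m_k\rangle\ge\lambda_0\|w\|^2-o(\nu)$, and (8) proves (c). ∎
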